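# Must Tasks Be Separated? Learning Decision Programs under Every Smoothed Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one network learn many tasks when no margin separates them and the input distribution is unknown? Even for an intersection of two halfspaces in $d$ dimensions, the best known running time is $2^{O(\sqrt d)}$. We show that an inverse-polynomial random perturbation of an arbitrary bounded input distribution reduces this to $d^{O(\log d)}$. More generally, we learn in quasi-polynomial time every program that makes polylogarithmically many low-degree threshold tests in each of a constant number of layers. This includes ReLU networks of constant depth and polylogarithmic width, with arbitrary weights. The learner is a single two-layer polynomial network trained by normalized stochastic gradient descent, and it tolerates bounded label noise. Lower bounds show that the dependence on width and depth has the right form. We also learn functions of halfspaces over dependent Boolean attributes, provided that no attribute is almost determined by the others.

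## 1 Introduction

A network trained on pooled data has to discover which task each example belongs to while it learns the tasks themselves. Agarwala et al. (2021) proved that a wide two-layer network can do this when the tasks are well separated. If a depth-$h$ tree of linear tests selects the task, and every input clears every test by a margin $\gamma$, their sample overhead is $e^{O(h\log(1/\epsilon)/\gamma^2)}$. They asked how rich the learnable programs can be.

The margin is the main restriction. Continuous data has no margin at all, and a typical unit vector lies within about $1/\sqrt d$ of a given hyperplane through the origin. At that scale the bound is exponential in $d$.

Dropping the margin leads to an old problem. One linear test that selects between a linear classifier and a constant is an intersection of two halfspaces. The first subexponential distribution-free algorithm for this class is very recent (Alman et al., 2026). Faster algorithms assume a margin, or a special distribution such as the Gaussian.

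We study the problem in the smoothed model of Spielman & Teng (2004). An adversary chooses the program and the distribution, and each input is slightly perturbed before it is labeled.

### 1.1 Our results

We find that in this model the tasks need not be separated. Suppose the perturbation size $\sigma$ and the accuracy $\epsilon$ are both $1/\mathrm{poly}(d)$.

- Any Boolean function of $k\ge2$ halfspaces is learned in time $d^{O(k\log k\log d)}$.
- A program with $h$ layers of $k$ tests of degree $p$ is learned in time $\exp\big((2kph\log d)^{O(h)}\big)$. Each test may depend arbitrarily on the outcomes in earlier layers.

Both statements are part of Theorem 2. They hold for every mixture of non-degenerate log-concave distributions, with any number of components. They require no bound on the weights of the target and allow bounded label noise.

For Boolean inputs, we learn functions of polylogarithmically many halfspaces in quasi-polynomial time under any distribution followed by random bit flips. The same holds under any Markov random field with bounded local fields, at any constant temperature (Theorem 3). Finally, an exponent of order $k^h$ is necessary for statistical query algorithms, and conjecturally for all algorithms (Theorem 4).

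We do not resolve the worst-case problem, where $\sigma=0$, and our running times are not polynomial. Our network has a power activation and an example-dependent step size, so the results do not concern standard ReLU training.

### 1.2 Related work

Without distributional assumptions, Alman et al. (2026) learn functions of $k$ halfspaces in time $2^{\sqrt d(\log d)^{O(k)}}$. For an intersection of two, this was improved to $2^{O(\sqrt d)}$ (arXiv:2612.19653). Patel & Vempala (2026) learn intersections of polynomially many halfspaces in time $2^{\tilde O(\sqrt d)}$ when most points have an inverse-polynomial margin, which covers smoothed inputs. We know of no faster earlier algorithm in our model, even for two halfspaces.

When *every* point has a margin, Klivans et al. (2004) and Klivans & Servedio (2008) obtain quasi-polynomial time for a few halfspaces. They use the rational approximations of Newman (1964) and Beigel et al. (1995), which Telgarsky (2017) composed through deep networks. We use the same approximations. Our contribution is to learn from them when they are wrong on part of the data.

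Earlier smoothed analyses (Klivans & Meka, 2013; Chandrasekaran et al., 2024a) allow adversarial labels, but their exponents are at least polynomial in $1/\epsilon$ or $1/\sigma$. For exactly Gaussian inputs, Chen et al. (2021) learn deep ReLU networks of fixed size, and Diakonikolas et al. (2026) learn intersections of a fixed number of quadratic thresholds. Their dependence on $d$ is polynomial, and so better than ours, but their arguments are specific to the Gaussian.

Our loss is the leaky loss used for Massart noise by Diakonikolas et al. (2019). Chandrasekaran et al. (2024b) and Diakonikolas & Zarifis (2024) divide it by the magnitude of the current prediction. We divide by a local Taylor norm instead. Bounds on ratios of successive derivatives of a polynomial are known under the Gaussian (Kane, 2014; Kelley & Meka, 2022). Lemma 2 is a version that survives reweighting.

## 2 Technical Overview

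This section gives informal statements and the main ideas. Formal statements and proofs are in the Appendix. Running times count operations on real numbers.

### 2.1 Learning without a margin

**Definition 1.** A distribution on $\mathbb R^d$ is *$\sigma$-smoothed* if it is a mixture of log-concave distributions, each with $\mathrm E\|x\|^2\le1$ and covariance at least $\sigma^2I$. The mixing measure is arbitrary.

For example, take any distribution on a ball of radius $r$ and add $N(0,s^2I)$ noise. After rescaling, the result is $\sigma$-smoothed with $\sigma=s/\sqrt{r^2+ds^2}$.

The label $y\in\{\pm1\}$ satisfies $\Pr[y\ne f(x)\mid x]\le\eta$, where $f$ is the target and $\eta$ is known. The goal is error at most $\eta+\epsilon$, which we assume is at most $1/2$. The noiseless case is $\eta=0$.

We recenter the auxiliary function of Agarwala et al. at the current example. For a polynomial $P$, let
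$$\tilde P(x;r)=\sum_{j\ge0}\|\nabla^jP(x)\|\,\frac{r^j}{j!},$$
where tensors carry the Frobenius norm. Fix a degree $D$ and a radius $\tau$, and put $\epsilon_0=\epsilon/10$ and $\lambda=\eta+\epsilon_0$. Starting from $P_1=0$, each fresh example $(x_t,y_t)$ adds one hidden unit:
$$P_{t+1}(x)=P_t(x)+\frac{\epsilon_0\,c_t\,y_t}{(1+\|x_t\|^2)^{D/2}+\tilde P_t(x_t;\tau)}\,(1+x_t\cdot x)^D. \tag{1}$$
Here $c_t=1-\lambda$ if $y_tP_t(x_t)\le0$, and $c_t=\lambda$ otherwise. The output is the sign of the iterate that does best on held-out data.

**Theorem 1.** (Informal) *Suppose a polynomial of degree $D$ has the sign of $f$ at all points outside a thin neighborhood of some low-degree surfaces. Then rule (1) learns $f$ under every $\sigma$-smoothed distribution in time $(dD/\sigma\epsilon)^{O(D)}$.*

The neighborhood has to be much thinner than $1/D$, but it may be far wider than $d^{-D}$. A training set therefore contains many points on which the polynomial is wrong, and a linear program cannot simply fit them all. An ordinary convex loss need not work either, because the polynomial can be far larger on these points than on typical ones.

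The key observation is that a polynomial cannot be large *only* on a thin set. If it is large near a boundary, it is comparably large a little farther away, where its sign is right. Smoothing guarantees that there is data there too. This comparison survives any reweighting whose logarithm is Lipschitz.

The denominator in (1) is such a reweighting. At the same time,​ its Taylor-norm term almost equals $|P_t(x)|$ on most inputs. Dividing by it therefore turns the convex loss of the current network into its classification error, while keeping the loss of the target polynomial negative.

### 2.2 Task coding via layers of tests

**Definition 2.** A *decision program* of depth $h$, width $k$ and degree $p$ computes strings $s_1,\ldots,s_h\in\{\pm1\}^k$ in order. The $j$th bit of $s_l$ is the sign of a polynomial in $x$ of degree at most $p$. This polynomial may depend arbitrarily on $l$, $j$ and $s_1,\ldots,s_{l-1}$. The output is $F(s_1,\ldots,s_h)\in\{\pm1\}$, for an arbitrary $F$.

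Depth one gives all functions of $k$ polynomial thresholds. Depth two allows a $k$-bit task code to select among $2^k$ unrelated classifiers. A ReLU or threshold classifier with $h-1$ hidden layers of width $k$ is a program of depth $h$ and degree one. Indeed, each pre-activation is affine in $x$ once the earlier activation patterns are fixed.

**Theorem 2.** (Informal) *Let $M=d/(\sigma\epsilon)$. Under every $\sigma$-smoothed distribution, rule (1) learns decision programs in time*
$$\exp\big((2kph\log M)^{O(h)}\big).$$
*For $h=1$, the time is $\exp\big(O(p^2k\log(2k)\log^2(pkM))\big)$.*

Rational functions approximate the sign function outside $[-\gamma,\gamma]$ with degree polylogarithmic in $1/\gamma$. We compose them through the layers and clear denominators. Because the degree grows so slowly, we can afford the very thin neighborhoods that Theorem 1 requires.

### 2.3 Task coding via Boolean attributes

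On $\{0,1\}^d$, a constant fraction of the points can lie exponentially close to a hyperplane, even after random bit flips. We handle this by changing the weights of the halfspace without changing the function.

**Definition 3.** A distribution on $\{0,1\}^d$ is *$\sigma$-unpredictable* if each bit takes each value with probability at least $\sigma$, conditioned on all the other bits.

Any distribution followed by independent flips of rate $\sigma\le1/2$ has this property. So does a Markov random field with bounded local fields.

**Theorem 3.** (Informal) *Under every $\sigma$-unpredictable distribution, any function of $k$ halfspaces is learnable from noiseless examples in time $\exp(\mathrm{poly}(k,1/\sigma,\log(d/\epsilon)))$.*

### 2.4 Limits

**Theorem 4.** (Informal) *Let $(k+1)^h\le\sqrt d$ and $\sigma=d^{-2}$. Statistical query algorithms need complexity $d^{\Omega((k+1)^h)}$ to learn decision programs of degree one. Assuming that sparse parity with noise is hard, so does every algorithm that tolerates label noise.*

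For $p=1$ and $k\ge h+\log M$ in this range, the logarithms of both the upper and the lower bound are $k^{\Theta(h)}$.

## 3 Conclusion and Future Work

After a small perturbation of the inputs, one network can learn a task code together with the tasks, at a quasi-polynomial price. It needs neither a margin nor a model of the input distribution.

Three questions remain. Can the perturbation be removed? Can ordinary ReLU training replace rule (1)? Can two halfspaces be learned in smoothed polynomial time? A positive answer to the last would also learn two halfspaces with margin $\gamma$ in time $\mathrm{poly}(d,1/\gamma)$, since the learner could add the perturbation itself. That problem is open as well.

## A Theoretical Results

### A.1 The local auxiliary function

Call $x$ *$A$-regular* for $P$ if $\|\nabla^{j+1}P(x)\|\le A\|\nabla^jP(x)\|$ for every $j\ge0$.

Let $\Phi(x)=(1,x)^{\otimes D}$ and $\kappa(x)=\|\Phi(x)\|=(1+\|x\|^2)^{D/2}$. Write $\|P\|_\Phi$ for the least norm of a tensor $w$ with $P=\langle w,\Phi\rangle$.

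**Lemma 1.** *Let $P$ have degree at most $D$, and let $0<r\le r'$.*

1. *$|P(x)|\le\tilde P(x;r)$ and $\tilde P(x;r')\le(r'/r)^D\tilde P(x;r)$.*
2. *$\tilde P(x+v;r)\le\tilde P(x;r+\|v\|)\le e^{D\|v\|/r}\tilde P(x;r)$.*
3. *If $x$ is $A$-regular, then $\tilde P(x;r)\le e^{Ar}|P(x)|$. If also $r\le\min(1,1/A)$, then*
$$|P(x)|\ge e^{-1}\Big(\frac r{1+\|x\|}\Big)^D\tilde P(0;1).$$
4. *$\|P\|_\Phi\le\tilde P(0;1)$.*

*Proof.* Part 1 is immediate. Taylor's formula gives $\|\nabla^jP(x+v)\|\le\sum_i\|\nabla^{j+i}P(x)\|\|v\|^i/i!$. Summing over $j$ and applying the binomial theorem gives part 2.

Regularity gives $\|\nabla^jP(x)\|\le A^j|P(x)|$, which proves the first claim of part 3. The second follows from
$$\tilde P(0;1)\le\tilde P(x;1+\|x\|)\le\big((1+\|x\|)/r\big)^D\tilde P(x;r).$$
For part 4, take $w=\sum_j(\nabla^jP(0)/j!)\otimes e_0^{\otimes(D-j)}$, where $e_0$ is the constant coordinate. ∎

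### A.2 Polynomials cannot concentrate on thin sets

We use the following facts.

**Fact 1** (Lovász & Vempala, 2007, Theorem 5.14 and Lemma 5.17). Let $\rho$ be a log-concave density with $\mathrm E\|x\|^2\le1$ and covariance at least $\sigma^2I$. Then $\rho\ge e^{-Cd}\sup\rho$ on the ball of radius $\sigma/9$ about its mean, for an absolute constant $C$. Also, $\Pr[\|x\|>R]\le e^{1-R}$ for $R\ge1$.

**Fact 2.** Let $g$ be a univariate polynomial of degree at most $D$.

- (a) For any $t_0>0$, $|g(0)|$ is at most $(D+1)^2$ times the average of $|g|$ on $[0,t_0]$.
- (b) The set $\{s:|g'(s)|>b|g(s)|\}$ has length at most $2D^2/b$.

For (a), expand $g$ in shifted Legendre polynomials. The $j$th is bounded by $1$ and has mean square $1/(2j+1)$. For (b), write $g'/g=\sum_i1/(s-r_i)$. Every point of the set is then within $D/b$ of one of the complex roots $r_i$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $x$ have a $\sigma$-smoothed distribution, and let $P,q$ have degree at most $D$. Let $U>0$ be such that $\log U$ is $L$-Lipschitz, and put $W=|P|U$. For all $A>0$ and $R\ge1$,*
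$$\mathrm E\big[W\cdot\mathbf 1\{\|x\|\le R,\ x\text{ is not }A\text{-regular for }q\}\big]\le\frac{C_0\,dD^5(d+LR)}{\sigma A}\,\mathrm E[W].$$
*In particular,*
$$\Pr[x\text{ is not }A\text{-regular for }q]\le\frac{C_0d^2D^5}{\sigma A}. \tag{2}$$

*Proof.* Inequality (2) is the case $W=1$, $L=0$, $R\to\infty$. Both sides of the main inequality are linear in the distribution, so we may assume that $x$ has a single log-concave density $\rho$.

Fix $j<D$, put $Q=\nabla^jq$, and let
$$E_j=\{x:\|x\|\le R,\ \|\nabla Q(x)\|>A\|Q(x)\|\}.$$
We bound the contribution of $E_j$ and then sum over $j$.

*Step 1: pass to a random line.* Let $c$ be uniform in the ball of Fact 1, so that $\|c\|\le2$. Let $G$ be an independent standard Gaussian tensor, and put $u=\langle G,Q\rangle$. Call $x$ *steep* if
$$|\nabla u(x)\cdot(x-c)|>A'|u(x)|,\qquad A'=c_0\sigma A/d,$$
where $c_0$ is a small absolute constant.

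Each $x\in E_j$ is steep with probability at least $1/2$. To see this, note that the Jacobian $\nabla Q(x)$ has operator norm at least $\|\nabla Q(x)\|/\sqrt d$. The projection of $c$ on its top right singular vector has density $O(\sqrt d/\sigma)$. Hence each of the following holds with probability at least $0.9$:

- $\|\nabla Q(x)(x-c)\|\ge\Omega(\sigma/d)\,\|\nabla Q(x)\|$;
- $|\nabla u(x)\cdot(x-c)|\ge\|\nabla Q(x)(x-c)\|/8$;
- $|u(x)|\le2\|Q(x)\|$.

Together they imply that $x$ is steep.

*Step 2: move toward $c$.* Put $x^{(t)}=x+t(c-x)$ for $0\le t\le t_0$, where $t_0=1/(C'(d+LR))$ and $C'$ is a large constant. By log-concavity and Fact 1,
$$\rho(x^{(t)})\ge\rho(x)^{1-t}\rho(c)^t\ge e^{-Cdt}\rho(x)\ge\rho(x)/2.$$
If $\|x\|\le R$, then $\|x^{(t)}-x\|\le3Rt_0$, so $U(x^{(t)})\ge U(x)/2$. Applying Fact 2(a) to $t\mapsto P(x^{(t)})$ gives
$$(W\rho)(x)\le\frac{4(D+1)^2}{t_0}\int_0^{t_0}(W\rho)(x^{(t)})\,dt\qquad\text{for }\|x\|\le R. \tag{3}$$

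*Step 3: count the steep points that move to a given point.* Fix $c$, $G$ and $z$. The equation $x^{(t)}=z$ has the solution $x=c+s(z-c)$, where $s=1/(1-t)\in[1,2]$. The polynomial $g(s)=u(c+s(z-c))$ satisfies $sg'(s)=\nabla u(x)\cdot(x-c)$. So if $x$ is steep, then $|g'(s)|>(A'/2)|g(s)|$. By Fact 2(b) and $ds/dt\ge1$, these values of $t$ form a set of length at most $4D^2/A'$.

Now combine Step 1 with (3), and change variables from $x$ to $z=x^{(t)}$. The Jacobian is $(1-t)^{-d}\le2$. We obtain
$$\int_{E_j}W\rho\le2\,\mathrm E_{c,G}\int_{\substack{\|x\|\le R\\ x\text{ steep}}}W\rho\le\frac{16(D+1)^2}{t_0}\cdot\frac{4D^2}{A'}\int W\rho.$$
The factor on the right is $O(dD^4(d+LR)/(\sigma A))$. Summing over the $D$ values of $j$ proves the lemma. ∎

### A.3 The learning bound

Given $J\ge1$ and $1\le p\le D$, define the following parameters in order:
$$\tau=\frac{\epsilon_0^2\sigma}{C_0d^2D^5},\qquad B=\frac6{\epsilon_0}\Big(\frac4{\tau\epsilon_0^2}\Big)^D,\qquad R=1+\ln\frac{2B}{\epsilon_0},$$
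$$A=\frac{4J}{\epsilon_0}\cdot\frac{C_0dD^5(d+DR/\tau)}{\sigma},\qquad\gamma=e^{-1}(2AR^2)^{-p}.$$
With $M=d/(\sigma\epsilon)$, they satisfy
$$B=(MD)^{O(D)},\qquad\log(1/\gamma)=O(p\log(JMD)). \tag{4}$$

**Theorem 5** (formal version of Theorem 1). *Let $q_1,\ldots,q_J$ have degree at most $p$, with $\tilde q_i(0;1)=1$. Suppose a polynomial $P^*$ of degree at most $D$ satisfies $f(x)P^*(x)>0$ whenever*
$$\|x\|\le R\quad\text{and}\quad|q_i(x)|\ge\gamma R^p\ \text{ for all }i. \tag{5}$$
*Then, under any $\sigma$-smoothed distribution, rule (1) returns a classifier of error at most $\eta+\epsilon$ with probability at least $1-\delta$. Its time and sample complexity are $(MD)^{O(D)}\,\mathrm{poly}\log(2/\delta)$.*

*Proof.* Let $E$ be the set of points with $\|x\|\le R$ that fail to be $A$-regular for some $q_i$. By Lemma 1(3), applied with degree $p$ and $r=1/A$, every other point of this ball has $|q_i(x)|\ge e^{-1}(2AR)^{-p}=\gamma R^p$. Such points satisfy (5).

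By (2) and Fact 1, these points have positive probability. Hence $P^*\ne0$, and we may rescale it so that $\tilde P^*(0;1)=B$. Then $\|P^*\|_\Phi\le B$.

Define
$$\ell(v)=|v|\,(\mathbf 1\{v\le0\}-\lambda),\qquad U_t(x)=\frac1{\kappa(x)+\tilde P_t(x;\tau)},\qquad\mathcal L_t(P)=U_t(x_t)\,\ell(y_tP(x_t)).$$
Since $\lambda\le1/2$, the function $\ell$ is convex and 1-Lipschitz. The weight $U_t$ depends on $P_t$ but not on the argument $P$. So $\mathcal L_t$ is convex and 1-Lipschitz in the coefficient tensor of $P$.

Rule (1) is online gradient descent on these losses with step size $\epsilon_0$. The standard regret bound (Zinkevich, 2003) gives, for $T\ge B^2/\epsilon_0^2$,
$$\frac1T\sum_{t\le T}\big(\mathcal L_t(P_t)-\mathcal L_t(P^*)\big)\le\frac{B^2}{2\epsilon_0T}+\frac{\epsilon_0}2\le\epsilon_0. \tag{6}$$
We now fix $t$ and condition on the earlier examples. Write $\mathrm{err}_t=\Pr[yP_t(x)\le0]$.

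*The loss of the network.* Put $\theta=|P_t|U_t\in[0,1]$. Then
$$\mathrm E\,\mathcal L_t(P_t)=\mathrm E\big[\theta\,(\mathbf 1\{yP_t\le0\}-\lambda)\big]\ge\mathrm{err}_t-\lambda-\mathrm E[1-\theta].$$
We have $1-\theta=\kappa U_t+(\tilde P_t(x;\tau)-|P_t|)U_t$. By (2), $x$ is $(\epsilon_0/\tau)$-regular for $P_t$ with probability at least $1-\epsilon_0$. At such points, Lemma 1(3) bounds the second term by $\epsilon_0$. Elsewhere it is at most $1$. Therefore
$$\mathrm E\,\mathcal L_t(P_t)\ge\mathrm{err}_t-\lambda-\mathrm E[\kappa U_t]-2\epsilon_0. \tag{7}$$

*The loss of the target polynomial.* Put $W=|P^*|U_t$, so that $W\le B$. Where (5) holds, the expected loss given $x$ is at most $(\eta-\lambda)W=-\epsilon_0W$. Elsewhere it is at most $W$. Thus
$$\mathrm E\,\mathcal L_t(P^*)\le-\epsilon_0\mathrm E[W]+2\,\mathrm E[W\mathbf 1_E]+2B\Pr[\|x\|>R].$$
By Fact 1, the last term is at most $\epsilon_0$.

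The function $\log\kappa$ is $D$-Lipschitz. Together with Lemma 1(2), this shows that $\log U_t$ is $(D/\tau)$-Lipschitz, whatever $P_t$ is. Applying Lemma 2 to each $q_i$ gives $\mathrm E[W\mathbf 1_E]\le(\epsilon_0/4)\mathrm E[W]$. Hence
$$\mathrm E\,\mathcal L_t(P^*)\le-\tfrac{\epsilon_0}2\mathrm E[W]+\epsilon_0.$$

By (2) and Markov's inequality, with probability at least $1-2\epsilon_0$ the point $x$ is $(\epsilon_0/\tau)$-regular for $P^*$ and has $\|x\|\le1/\epsilon_0$. For such $x$, Lemma 1(3) gives
$$\frac{|P^*(x)|}{\kappa(x)}\ge\frac Be\Big(\frac{\tau}{(1+\|x\|)^2}\Big)^D\ge\frac Be\Big(\frac{\tau\epsilon_0^2}4\Big)^D\ge\frac2{\epsilon_0}.$$
Since $\kappa U_t\le1$, it follows that $\frac{\epsilon_0}2\mathrm E[W]\ge\mathrm E[\kappa U_t]-2\epsilon_0$. Therefore
$$\mathrm E\,\mathcal L_t(P^*)\le-\mathrm E[\kappa U_t]+3\epsilon_0. \tag{8}$$

*Combining the bounds.* Subtracting (8) from (7) cancels the term $\mathrm E[\kappa U_t]$ and leaves
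$$\mathrm E[\mathcal L_t(P_t)-\mathcal L_t(P^*)]\ge\mathrm{err}_t-\eta-6\epsilon_0.$$
Each difference of losses is at most $B+1$ in absolute value. Take $T$ to be a large constant times $B^2\log(2/\delta)/\epsilon_0^2$. By (6) and Azuma's inequality, the average of $\mathrm{err}_t$ is at most $\eta+8\epsilon_0$ with probability at least $1-\delta/2$.

With probability at least $1-\delta/2$, selecting an iterate on $O(\log(T/\delta)/\epsilon_0^2)$ fresh examples loses at most $2\epsilon_0$ more. Finally, $\tilde P_t(x_t;\tau)$ can be computed from the coefficient tensor in time $(dD+1)^{O(D)}$. ∎

### A.4 Learnability of decision programs

Following Newman (1964), let
$$N(z)=\prod_{i=0}^{m-1}(z+2^{-i})^{2r}.$$
For $z\in[2^{-m},1]$, every ratio $|z-2^{-i}|/(z+2^{-i})$ is at most $1$, and one of them is at most $1/3$. Hence
$$0\le N(-z)\le9^{-r}N(z)\qquad\text{for }z\in[2^{-m},1]. \tag{9}$$

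**Lemma 3.** *Let $f$ be a decision program of depth $h$, width $k$ and degree $p$, and let $0<\gamma<1/2$. There is a polynomial $P$ with $f(x)P(x)>0$ wherever all test polynomials have absolute value in $[\gamma,1]$. Its degree is at most*
$$p\,\big(Ck\log^2(hk/\gamma)\big)^h$$
*for an absolute constant $C$. For $h=1$, degree $O(pk\log(2k)\log(1/\gamma))$ suffices.*

*Proof.* Put $\zeta=\gamma/(4hk)$. Choose the least $m$ and $r$ with $2^{-m}\le\gamma/2$ and $9^{-r}\le\zeta$, and let $n=2rm$ be the degree of $N$.

We define a nonnegative polynomial $V_s$ for every history $s$ of outcomes, starting from $V_\emptyset=1$. Suppose these are defined for the histories of $l-1$ layers. Let $z_{s,j}$ be the $j$th test made after history $s$. Summing over these histories, put
$$S=\sum_sV_s,\qquad Z_j=\frac1S\sum_sV_s\,z_{s,j}.$$
For $b\in\{\pm1\}^k$, define
$$V_{(s,b)}=V_s\prod_{j=1}^kS^nN(b_jZ_j).$$
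The factor $S^n$ clears the denominator, so these are nonnegative polynomials. If $D_l$ is their largest degree, then $D_l\le D_{l-1}+kn(D_{l-1}+p)$. Thus $D_h\le p(1+kn)^h$.

Fix $x$ as in the statement. We claim that after $l$ layers the weights $V_s(x)$ have a positive sum, and that the true history carries at least a $1-lk\zeta$ fraction of it.

Assume this for $l-1$. Then $Z_j$ is within $2hk\zeta=\gamma/2$ of the true test value. So it has the correct sign, and $\gamma/2\le|Z_j|\le1$. By (9), the correct value of $b_j$ receives at least a $1-\zeta$ fraction of the positive quantity $N(Z_j)+N(-Z_j)$. Multiplying over $j$ proves the claim for $l$.

Since $hk\zeta<1/2$, the polynomial $P=\sum_sF(s)V_s$, summed over complete histories, has the sign of $f$. For $h=1$ the values $Z_j$ are exact, so $\zeta=1/(4k)$ suffices. ∎

**Theorem 6** (formal version of Theorem 2). *Let $f$ be a decision program of depth $h$, width $k$ and degree $p$. Let the inputs be $\sigma$-smoothed and the label noise be bounded by $\eta$. For a suitable $D$, rule (1) achieves error at most $\eta+\epsilon$ with probability at least $1-\delta$, in time*
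$$\exp\big((2kph\log M)^{O(h)}\big)\,\mathrm{poly}\log(2/\delta).$$
*For $h=1$, the first factor can be replaced by $\exp\big(O(p^2k\log(2k)\log^2(pkM))\big)$.*

*Proof.* Replace any zero test polynomial by a nonzero constant with the same outcome. Scale each test $q$ so that $\tilde q(0;1)=1$. There are at most $J=4^{kh}$ tests, and each satisfies $|q(x)|\le\tilde q(0;R)\le R^p$ for $\|x\|\le R$.

Apply Lemma 3 to the tests $q/R^p$. The resulting polynomial has the sign of $f$ wherever (5) holds. Because $\gamma$ depends on $D$, it remains to choose $D$ so that this polynomial has degree at most $D$.

Let $\Gamma=\lceil C_1kph\log M\rceil$ for a large constant $C_1$, and take $D=\Gamma^{5h}$. By (4),
$$\log(hk/\gamma)=O\big(p(kh+\log M+h\log\Gamma)\big)=O(\Gamma\log\Gamma),$$
with a constant independent of $C_1$. The degree in Lemma 3 is therefore at most $p\cdot O(\Gamma^3\log^2\Gamma)^h\le\Gamma^{5h}$, once $C_1$ is large enough.

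For $h=1$, take $J=k$. The required degree is $O(p^2k\log(2k)\log(kMD))$. This is at most $D$ when $D$ is a large constant times $p^2k\log(2k)\log(pkM)$. In both cases, Theorem 5 completes the proof. ∎

**Corollary 1** (real-valued tasks). *Suppose that each complete history selects a polynomial of degree at most $p$, and that the resulting output $g(x)$ lies in $[-1,1]$. From noiseless examples with $\sigma$-smoothed inputs, $g$ can be learned to expected absolute error $\epsilon$ in time $\exp\big((2kph\log M)^{O(h)}\big)$.*

*Proof.* For each $\theta$, the function $\mathrm{sign}(g-\theta)$ is a decision program of depth $h+1$ whose labels we can compute. Learn it to error $\epsilon/8$ for every $\theta$ in a grid of $[-1,1]$ with spacing $\epsilon/4$. Estimate $g(x)$ by counting the thresholds it is predicted to exceed. ∎

## B Boolean Attributes

Throughout this section, $x\in\{0,1\}^d$ has a $\sigma$-unpredictable distribution. By the chain rule, any $b$ bits take any prescribed values with probability at most $(1-\sigma)^b$, even given all the other bits. We write $\|q\|_1$ for the sum of the absolute coefficients of a polynomial.

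The next lemma combines the decomposition of Frank & Tardos (1987) with a dissociated-set argument in the style of Tao & Vu (2009).

**Lemma 4.** *Let $b\ge1$. Every halfspace on $\{0,1\}^d$ equals $\mathrm{sign}(q)$ for an affine $q$ with $\|q\|_1\le1$ and*
$$\Pr[|q(x)|<\gamma]\le(1-\sigma)^b,\qquad\text{where }\gamma=(2bd)^{-O(b^2)}.$$

*Proof.* Put $Q=8b(d+1)$, $H=Q^b$ and $s=1/(QH)$. We first show that each affine form $u$ whose largest absolute coefficient is $1$ satisfies one of two alternatives.

- (a) $\Pr[|u(x)|\le s/2]\le(1-\sigma)^b$.
- (b) There are an integer $1\le n\le H$ and an integer affine form $a$ such that every coefficient of $nu-a$ is at most $1/(8(d+1))$ in absolute value.

Take a maximal set $S\subseteq[d]$ such that every nontrivial $\{0,\pm1\}$-combination of $(u_i)_{i\in S}$ exceeds $s$ in absolute value. Given the bits outside $S$, at most one setting of $x_S$ has $|u(x)|\le s/2$. So (a) holds if $|S|\ge b$.

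Otherwise, Dirichlet's theorem gives $1\le n\le H$ such that $nu_0$ and all $nu_i$ with $i\in S$ are within $1/Q$ of integers. By maximality, every other $u_i$ is within $s$ of a $\{0,\pm1\}$-combination of $(u_i)_{i\in S}$. Every coefficient of $nu$ is thus within $(b-1)/Q+Hs=b/Q$ of an integer, which is (b).

Now start from a form $u$ that represents the halfspace and vanishes nowhere on the cube. While (b) holds, record $a$ and replace $u$ by $nu-a$, positively rescaled to have largest absolute coefficient $1$ if it is nonzero. Where $a(x)\ne0$, the old form has the sign of $a$. Where $a(x)=0$, it has the sign of the new form.

Stop when $u=0$, when (a) holds, or after $b+1$ steps. Let $a^1,\ldots,a^t$ be the recorded forms and $v$ the final form. Put
$$q=\sum_{i=1}^tG^{t+1-i}a^i+v,\qquad G=4(d+1)H.$$
At any $x$, the first nonzero $a^i(x)$ dominates all later terms. So $q$ represents the halfspace, and $|q|\ge1$ outside the set $X=\{x:a^1(x)=\cdots=a^t(x)=0\}$. On $X$ we have $q=v$.

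We claim that $\Pr[|q|\le s/2]\le(1-\sigma)^b$. If $v=0$, then $X$ is empty, because the original form never vanishes. If (a) holds for $v$, the claim is immediate.

Suppose finally that $t=b+1$. At each step, a coefficient of absolute value $1$ is nonzero in the recorded form and zero in all later forms. The equations defining $X$ are therefore triangular. At most one pivot is the constant term, so the equations determine at least $b$ bits from the others. This proves the claim.

Since $\|q\|_1\le G^{b+2}$, rescaling $q$ completes the proof. ∎

**Theorem 7** (formal version of Theorem 3). *Let $b=\lceil\sigma^{-1}\ln(4k/\epsilon)\rceil$. For a suitable $D$, stochastic gradient descent on the hinge loss with features $\Phi$ learns any function of $k$ halfspaces from noiseless examples. It achieves expected error at most $\epsilon$ in time*
$$\exp\big(O(k^2\log(2k)\,b^4\log^2(2bd))\big).$$

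*Proof.* Write $f=F(\mathrm{sign}\,q_1,\ldots,\mathrm{sign}\,q_k)$, with the $q_j$ and $\gamma\le1/2$ from Lemma 4. In the polynomial $N$, take $r=\lceil\log_9(4k)\rceil$ and $m=\lceil8k\log_2(1/\gamma)\rceil$. Put $D=2rmk$ and
$$P=2\gamma^{-D}\sum_{a\in\{\pm1\}^k}F(a)\prod_jN(a_jq_j).$$

If all $|q_j|\ge2^{-m}$, then by (9) the true sign pattern carries at least $3/4$ of the total weight in this sum. Hence $fP\ge\gamma^{-D}\prod_jN(|q_j|)\ge0$. In particular, $fP\ge1$ if all $|q_j|\ge\gamma$.

If some $|q_j|<2^{-m}$, then $N(\pm q_j)\le2^{2rm-rm(m-1)}$, and every other factor is at most $2^{2rm}$. By the choice of $m$,
$$|P|\le\gamma^{-D}\,2^{k+1+D-rm(m-1)}\le1.$$

The expected hinge loss of $P$ is therefore at most $2k(1-\sigma)^b\le\epsilon/2$. Moreover, $\|P\|_\Phi\le\|P\|_1\le\gamma^{-D}2^{k+1+D}$ and $\|\Phi(x)\|\le(d+1)^{D/2}$. The regret bound now shows that after $(2d/\gamma)^{O(D)}/\epsilon^2$ steps, a random iterate has expected hinge loss at most $\epsilon$. The hinge loss bounds the classification error. ∎

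## C Lower Bounds

For $K\le\sqrt d$, learning parities of $K$ out of $d$ uniform bits requires $d^{\Omega(K)}$ statistical queries or tolerance $d^{-\Omega(K)}$ (Blum et al., 1994). The sparse parity conjecture, also used by Agarwala et al., states that recovering such a parity from examples with noise rate $0.1$ takes time $d^{\Omega(K)}$.

**Theorem 8** (formal version of Theorem 4). *Let $K=(k+1)^h-1\le\sqrt d$ and $\sigma=d^{-2}$. There is a $\sigma$-smoothed distribution for which the following hold for decision programs of depth $h$, width $k$ and degree one.*

1. *Learning them to error $0.1$ requires $d^{\Omega(K)}$ statistical queries or tolerance $d^{-\Omega(K)}$.*
2. *Under the sparse parity conjecture, learning them with $\eta=\epsilon=0.1$ takes time $d^{\Omega(K)}$.*

*Proof.* Let $x=z/(2\sqrt d)+\sigma g$, where $z$ is uniform on $\{0,1\}^d$ and $g$ is standard Gaussian. For $|S|=K$, the linear form $2\sqrt d\sum_{i\in S}x_i$ rounds to $\sum_{i\in S}z_i$ except with probability $e^{-\Omega(d^2)}$.

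Given the earlier digits, $k$ comparisons with half-integers determine the next base-$(k+1)$ digit of this sum. So $h$ layers compute the sum, and hence its parity. Examples and statistical queries for this program can therefore be simulated from those for the parity, with error $e^{-\Omega(d^2)}$ each. This proves part 1.

For part 2, a classifier with noisy error at most $0.2$ disagrees with the parity with probability at most $1/8+o(1)$. Compare its predictions on the encodings of $z$ and $z\oplus e_i$. This decides whether $i\in S$ with probability at least $3/4-o(1)$, and repetition recovers $S$. ∎
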